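# AN EXACT CRITERION FOR THE ORDER OF STEPS IN COMPOSITE ALGORITHMS FOR SPLIT EQUILIBRIUM PROBLEMS WITH VARIABLE RESOLVENT PARAMETERS

Claude

*Autonomous unpublished manuscript*

*A composite algorithm solves a consistent split system of finitely many monotone equilibrium problems and variational inequalities in Hilbert spaces by treating one constraint at a time. We determine exactly which orders of the steps guarantee convergence when the resolvent parameters are only required to stay away from zero. The criterion is combinatorial and allows arbitrarily long waiting times. If it holds, the plain iteration converges weakly, and the anchored iteration converges strongly whenever the anchor weights have infinite sum and their sum over a sweep tends to zero. If it fails, both iterations can fail to converge weakly, for suitable data in $\ell^2$ and possibly unbounded parameters. For three or more constraints, the set of good orders is not Borel. The same is true for three or more fixed firmly nonexpansive operators and for four or more projections.*

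**Keywords:** equilibrium, variational inequality, split problem, control sequence, unrestricted product.

**MSC2020:** 47H05, 47H09, 47J25, 65K15, 03E15.

## 1. Introduction

Many models in economics and engineering ask for a state that satisfies several equilibrium conditions at once. Let $C$ be a nonempty closed convex subset of a real Hilbert space and let $\phi:C\times C\to\mathbb R$. The equilibrium problem is to find $x\in C$ with

$$\phi(x,y)\ge0\quad\text{for all }y\in C.\tag{1}$$

We write $\mathrm{EP}(\phi)$ for its solution set. For $\phi(x,y)=\langle f(x),y-x\rangle$ it is a variational inequality, with solution set $\mathrm{VI}(C,f)$.

Split problems couple such conditions through bounded linear operators [8, 9]. Zheng and Liou [23] studied the problem

$$\text{find }x\in \mathrm{VI}(C,f_1)\cap \mathrm{EP}(\psi)\ \text{ with }\ Ax\in \mathrm{VI}(Q,f_2)\cap \mathrm{EP}(\varphi).\tag{2}$$

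For monotone bifunctions, inverse strongly monotone $f_1,f_2$ and suitable parameters, they proved that

$$x_{n+1}=P_C(I-\alpha_1f_1)J^\psi_{\lambda_1}\big[\gamma_n\hat u+(1-\gamma_n)\big(x_n-\beta A^*(I-P_Q(I-\alpha_2f_2)J^\varphi_{\lambda_2})Ax_n\big)\big]\tag{3}$$

converges strongly to the solution nearest to the anchor $\hat u$, if a solution exists. Anchoring goes back to Halpern [14]; see [2] for cyclic products.

Method (3) visits the constraints in a fixed cycle. However, a projected step is explicit, while a resolvent $J$ requires solving an auxiliary equilibrium problem. One would like to repeat the cheap steps, or to take whichever step is available. *Which orders of the steps preserve convergence?* We study this question for the problem

$$\text{find }x\in H\ \text{ with }\ A_ix\in \mathrm{EP}(\phi_i)\ \text{ for all }i\in[m]:=\{1,\dots,m\},\tag{4}$$

where the $A_i:H\to H_i$ are bounded linear operators. Problem (2) is an instance with $m=4$.

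Weak convergence of unanchored products is classical when the waiting times are bounded [7, 3]. For certain slowly growing waiting times, Tseng [22] showed that some weak cluster point is a solution. Every order works for projections onto subspaces [1], for two firmly nonexpansive operators, and for three convex projections; see [12, 11]. Borodin and Kopecká [6] studied the weak cluster points for more sets and recorded the general question of weak convergence as open. For subspaces, norm convergence can fail [19, 17, 18], and sufficient conditions on the order are given in [20, 21, 13]. These works give sufficient conditions or particular divergent orders. Our aim is to decide every order.

An *order* is a map $r:\mathbb N\to[m]$ that takes each value, or *letter*, infinitely often.

**Definition 1.1.** An order $r$ is *wild* if there are a nonempty set $K\subset[m]$ and a sequence $c_1,c_2,\dots$ in $K$, containing each letter of $K$ infinitely often, with the following property. For every $N$ there is a *block* of $N$ adjacent time intervals $U_1<U_2<\dots<U_N$, called *pieces*, such that

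- (w1) the letter $c_s$ occurs at least $N$ times in $U_s$, for $1\le s\le N$;
- (w2) some letter of $K$ does not occur in $U_s\cup U_{s+1}$, for $1\le s<N$.

Otherwise $r$ is *tame*. We call $r$ *strongly wild* if, moreover, the blocks can be chosen so that each $U_s$ contains an interval $[t,Nt]$, $t\ge N$, on which $r=c_s$.

For example, the concatenation of the words $1^n2^n3^n$, $n\ge1$, is wild. The concatenation of the words $1^n2^n3$ is tame, although its waiting times also grow linearly. We prove three results for consistent problems.

- **Tameness is sufficient** (Theorem 3.1). With resolvent parameters bounded away from zero, it gives weak convergence without an anchor. It gives strong convergence with anchor weights satisfying (g1) and (g2) below.
- **Tameness is necessary** (Theorem 3.2). Every wild order fails on some problem in $\ell^2$, with and without an anchor. The examples use unbounded parameters $\lambda_n\ge1$. For strongly wild orders, $\lambda_n\equiv1$ suffices.
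- **No Borel criterion exists** (Theorem 3.3). This holds for $m\ge3$, even for fixed firmly nonexpansive operators, and for four or more projections. So no condition built from countably many bounds, limits or series of waiting times can be both necessary and sufficient.

Several ingredients come from earlier work. Comparison of the norms of successive weak cluster points appears in [6]. Slow rotation into new directions with little loss of norm goes back to Hundal [15]. Separation of time scales to imitate many projections by a few operators is used in [19, 17, 18]. Gaussian kernel curves are used for counterexamples in [5]. The main new ingredients are Lemma 2.3, which adapts a path to an arbitrary pattern of letters, and the induction in Lemma 3.1.

## 2. Preliminaries

**Notations.** Time intervals are sets of integers. An interval is *$K$-complete* if every letter of $K\ne\emptyset$ occurs in it. Let $\tau_K(n)$ be the least $t$ such that $[n,t)$ is $K$-complete. We call $[n,\tau_K(n))$ a *$K$-sweep*. Its last letter belongs to $K$ and occurs in it only once. The map $\tau_K$ is nondecreasing. For $K=[m]$ we write $\tau$ and say *sweep*.

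An operator $f$ is *$\mu$-ism* if $\langle fx-fy,x-y\rangle\ge\mu\|fx-fy\|^2$ for all $x,y$, and *firmly nonexpansive* if it is $1$-ism. An operator is *averaged* if it equals $(1-\theta)I+\theta V$ with $V$ nonexpansive and $0<\theta<1$. An operator $T$ is *directed* [9] if $\|Tx-q\|^2\le\|x-q\|^2-\|x-Tx\|^2$ for all $x$ and all $q\in\mathrm{Fix}(T)$.

**Conditions.** Every bifunction is assumed to satisfy:

- (ep1) $\phi(x,x)=0$;
- (ep2) $\phi(x,y)+\phi(y,x)\le0$;
- (ep3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- (ep4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

Let $\Omega_1,\dots,\Omega_m\subset H$ be closed and convex, with $\Omega:=\bigcap_i\Omega_i\ne\emptyset$. Operators $T_n:H\to H$ are *admissible* for $r$ if:

- (t1) there is $\nu>0$ such that $\|T_nx-q\|^2\le\|x-q\|^2-\nu\|x-T_nx\|^2$ for all $n$, $x\in H$ and $q\in\Omega_{r(n)}$;
- (t2) if $n_k\to\infty$, $r(n_k)=i$, $v_k\rightharpoonup v$ and $v_k-T_{n_k}v_k\to0$, then $v\in\Omega_i$.

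For weights $\gamma_n\in[0,1]$, the *mass* of a set of times is the sum of its weights. We consider the conditions:

- (g1) $\sum_n\gamma_n=\infty$;
- (g2) the mass of $[n,\tau(n))$ tends to $0$.

For bounded waiting times, (g2) just says that $\gamma_n\to0$.

**Tools.** We use the following standard facts; see [4] for (i) and (ii).

(i) Firmly nonexpansive operators and compositions of averaged operators are averaged. If averaged operators have a common fixed point, their composition has exactly the common fixed points. An averaged $S$ satisfies the inequality in (t1) for some $\nu>0$ and all $q\in\mathrm{Fix}(S)$, and $I-S$ is demiclosed at $0$. If $f$ is $\mu$-ism on $C$ and $0<\alpha<2\mu$, then $P_C(I-\alpha f)P_C$ is averaged, with fixed point set $\mathrm{VI}(C,f)$.

(ii) If $\|x_n-q\|$ converges for all $q\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly.

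(iii) The Gaussian kernel is positive definite. Hence there is a map $G$ from $\ell^2$ into a separable Hilbert space $E_0$ with $\langle G(\xi),G(\xi')\rangle=\exp(-\|\xi-\xi'\|^2)$.

(iv) A *tree* is a set of finite sequences of natural numbers that is closed under initial segments. In the product topology, the set of trees with no infinite branch is not Borel [16, Theorem 27.1].

**Lemma 2.1** ([10]). *For $\lambda>0$ and each $x$ in the ambient space there is a unique $J^\phi_\lambda x=z\in C$ with $\phi(z,y)+\lambda^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The operator $J_\lambda^\phi$ is firmly nonexpansive, and its fixed point set is the closed convex set $\mathrm{EP}(\phi)$.*

**Lemma 2.2.** *Suppose that (4) has a solution, and let $\Omega_i=A_i^{-1}(\mathrm{EP}(\phi_i))$. For $i=r(n)$ put*

$$T_n=I-\beta_iA_i^*(I-S_n)A_i,\qquad \beta_i>0,\quad\beta_i\|A_i\|^2\le1.\tag{5}$$

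*Here $S_n$ is either $J^{\phi_i}_{\lambda_n}$ with $\lambda_n\ge\lambda>0$, or an averaged operator that depends only on $i$ and has fixed point set $\mathrm{EP}(\phi_i)$. Then $\{T_n\}$ is admissible.*

*Proof.* Put $e=(I-S_n)A_ix$. By (i), there is $\nu>0$ such that for all $n$ and $q\in\Omega_i$,

$$2\langle x-T_nx,x-q\rangle=2\beta_i\langle e,A_ix-A_iq\rangle\ge(1+\nu)\beta_i\|e\|^2\ge(1+\nu)\|x-T_nx\|^2 .$$

This is (t1). It also shows that $e\to0$ in the situation of (t2).

Let $a=y-J^{\phi_i}_\lambda y$ and $b=y-J^{\phi_i}_{\lambda_n}y$. Adding the defining inequalities and using (ep2) gives $\langle a/\lambda-b/\lambda_n,b-a\rangle\ge0$. Thus $(\|a\|/\lambda-\|b\|/\lambda_n)(\|b\|-\|a\|)\ge0$, and so $\|a\|\le\|b\|$. Now (t2) follows from demiclosedness and the weak continuity of $A_i$. □

The last two lemmas are needed only for necessity. The first constructs paths whose inner product with any of their vertices can decrease only at steps bearing one prescribed letter.

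**Lemma 2.3.** *Let $(c_s)_{s\ge1}$ and $(i_s)_{s\ge1}$ be sequences in $K\subset[m]$, the first containing each letter of $K$ infinitely often. Then there are a separable Hilbert space $E$, a vector $a\in E$ with $\|a\|\ge1$, and uniformly bounded vectors*

$$z^k_0=0,\quad z_1^k=a,\quad z^k_2,\ \dots,\ z^k_{N_k},\quad w_k\qquad(k\ge1,\ N_k\ge2)$$

*in $E$ such that:*

- (p1) *$\langle z^k_s-z^k_{s-1},z^{k'}_l\rangle\ge0$ whenever $k\le k'$, $s,l\ge1$ and $c_s\ne i_l$;*
- (p2) *$\langle z_s^k-z^k_{s-1},w_k\rangle\ge0$, and for $k'\ne k$ the vector $w_k$ is orthogonal to $w_{k'}$ and to all $z^{k'}_l$;*
- (p3) *$\|z^k_{N_k}-w_k\|\to0$.*

*Proof.* **Step 1: polygons.** Let $b_0,b_1,\dots$ be orthonormal in $\ell^2$, and put

$$L_k=4^k,\qquad \xi_k(t)=tb_0+\max\{t-L_k,0\}\,b_k\quad(0\le t\le2L_k).$$

Divide each real interval $[n-1,n]$ into $2^n$ equal cells. For a mesh point $t$ put $\rho(t)=\exp(3\sum\Delta^2)$, where $\Delta$ runs over the lengths of the cells in $[0,t]$. Then $1\le\rho\le R:=e^3$.

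Let $\Pi_k$ be the polygon in $E_0$ with corners $\rho(t)G(\xi_k(t))$. Its edges with $t\le L_k$ lie on a common *trunk*. Its other edges form *branch $k$*. List the trunk edges in their natural order. Insert the edges of branch $k$, in their natural order, just after the trunk edge ending at $t=3L_k$. Denote the $j$th edge of this list by $[p_j,p_j']$. We claim that

$$\mu_{jl}:=\min_{p\in[p_l,p_l']}\langle p_j'-p_j,p\rangle>0\tag{6}$$

if $j\le l$, edge $j$ belongs to $\Pi_k$, edge $l$ belongs to $\Pi_{k'}$, and $k\le k'$.

Let edge $j$ have end parameters $\xi=\xi_k(t)$ and $\xi'=\xi_k(t+\Delta)$. Let $\xi''=\xi_{k'}(t'')$ be an end parameter of edge $l$. Then $\langle\xi''-\xi,\xi'-\xi\rangle\ge0$. Indeed, if edge $j$ is on the trunk or $k=k'$, this follows from $t''\ge t$. In the remaining case $t''\ge3L_k$, so

$$\langle\xi''-\xi,b_0+b_k\rangle=t''-2t+L_k\ge0.$$

Consequently $\|\xi''-\xi'\|^2\le\|\xi''-\xi\|^2+2\Delta^2$. Since $\rho(t+\Delta)=e^{3\Delta^2}\rho(t)$, we get $\langle p_j'-p_j,G(\xi'')\rangle>0$. This proves (6).

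**Step 2: nodes and corrections.** We subdivide the edges into *steps*, following the list. The initial points of the steps of an edge are its *nodes*. Number the nodes of each polygon $1,2,\dots$ along that polygon. Node $s$ has *type* $i_s$, and the step leaving it has *letter* $c_{s+1}$. These labels agree on shared edges. Each node $v$ will receive a correction $\eta_v$ in an auxiliary copy of $\ell^2$.

Suppose that the edges before edge $j$ have been treated and that their corrections are linearly independent. For $i\in K$, choose $q_i$ in the span of these corrections so that, for each earlier node $v'$, the product $\langle q_i,\eta_{v'}\rangle$ is $1$ if $v'$ has type $i$ and $0$ otherwise. Put

$$\Gamma_j=2+8mR^2\sum_{i\in K}\|q_i\|.$$

Choose an integer $M$ so large that, with $\delta_j=\Gamma_j/M$:

- (a) $\delta_j\le1$, and $\delta_j\le\langle p_1,p\rangle$ for all $p\in[p_j,p_j']$;
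- (b) $\Gamma_l\delta_j\le\mu_{lj}$ for every $l\le j$ with $\mu_{lj}>0$;
- (c) neither $\delta_j$ nor $4m/M$ exceeds the share of any step on an earlier edge.

Here the *share* of a step is the fraction of its edge that it covers. Condition (a) can be met because the Gaussian kernel is positive.

Give edge $j$ enough steps for their letters to form $M$ consecutive groups, each containing all of $K$. In each group mark one step for each letter. Choose positive shares with sum $1$, so that all marked steps have the same share $h^*$ and the unmarked steps have total share at most $h^*$. Then $h^*\le1/M$. Let $h_0$ be the smallest share.

For a node $v$ of edge $j$, let $\theta_i(v)$ be the total share of the steps from $v$ up to, but excluding, the next marked step with letter $i$. If there is no such step, count to the end of the edge. Then $0\le\theta_i(v)\le2mh^*$. Using new orthonormal vectors $e_v$, define

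$$\eta_v=h_0e_v-4R^2\sum_{i\in K}\theta_i(v)q_i.\tag{7}$$

Linear independence is preserved, and $\|\eta_v\|\le\delta_j$. This completes the recursion.

Let $E=E_0\oplus\ell^2$, and let $z^k_s$ be node $s$ of $\Pi_k$ plus its correction. The last vector $z^k_{N_k}$ is the endpoint of $\Pi_k$. We give it $\eta=0$ and $\theta_i=0$. The vector $a=z_1^k$ does not depend on $k$, and $\|a\|\ge\|p_1\|=1$.

**Step 3: proof of (p1).** For $s=1$, (p1) follows from (a). Now consider a step of $\Pi_k$ on edge $j$, from $v$ to $v^+$, with share $h$. The corresponding increment is

$$d=h(p_j'-p_j)+\eta_{v^+}-\eta_v.$$

We first show that

$$\|\eta_{v^+}-\eta_v\|\le\Gamma_jh.\tag{8}$$

If the step is not the last of its edge, $\theta_i$ decreases by exactly $h$, unless the step is marked and has letter $i$. In that case $h=h^*$ and $\theta_i$ changes by at most $2mh$. If the step is the last, then $\theta_i(v)\le h$, and $\|\eta_{v^+}\|\le h$ by (c). In both cases (8) follows from (7).

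Let $z=p+\eta_{v'}$ be a vertex of the $k'$th path, $k'\ge k$, whose type $i$ differs from the letter of the step.

Suppose that $p$ lies on an edge $l\ge j$ of $\Pi_{k'}$, as the endpoint of $\Pi_{k'}$ always does. Then (6), (8) and (b) give

$$\langle d,z\rangle\ge h(\mu_{jl}-\Gamma_j\delta_l)\ge0.$$

Otherwise $v'$ is a node of an edge before edge $j$, and (7) gives

$$\langle\eta_{v^+}-\eta_v,\eta_{v'}\rangle=4R^2\big(\theta_i(v)-\theta_i(v^+)\big).$$

The last difference equals $h$ unless the step ends its edge. In that case it is at least $h/2$ by (c). Since $\langle p_j'-p_j,p\rangle\ge-2R^2$, we again obtain $\langle d,z\rangle\ge0$.

**Step 4: proof of (p2) and (p3).** Put

$$w_k=z^k_{N_k}-\rho(2L_k)e^{-L_k^2}G(2L_kb_0).$$

Then (p3) is clear. Also $w_k\perp G(\xi)$ whenever $\xi\perp b_k$, which gives the orthogonality in (p2). For $0\le t\le L_k$,

$$\langle w_k,G(\xi_k(L_k+t))\rangle=\rho(2L_k)\,e^{-2(L_k-t)^2}\big(1-e^{-2L_kt}\big).$$

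This is nonnegative and nondecreasing in $t$. As $\rho$ increases, $\langle w_k,\cdot\rangle$ is nondecreasing along $\Pi_k$. The corrections are orthogonal to $w_k$, so (p2) follows. □

**Lemma 2.4.** *Let $S>1$ and $\varrho(z)=(S^2-\|z\|^2)^{1/2}$. Suppose that $\|z\|,\|z'\|\le S-1$ and $\langle z'-z,z\rangle\ge0$. Let $g,g'$ be orthonormal and orthogonal to $z,z'$. Then there are finite chains $\zeta_0,\dots,\zeta_{2M}=z'+\varrho(z')g'$, with $\zeta_0\in z+\mathbb R_+g$ arbitrarily close to $z+\varrho(z)g$, whose links $d_q=\zeta_q-\zeta_{q-1}$ satisfy:*

- (c1) *$\zeta_q\in[z,z']+\mathbb R_+g+\mathbb R_+g'$ and $d_q\in\mathbb R_+(z'-z)-\mathbb R_+g+\mathbb R_+g'$;*
- (c2) *$\langle d_q,\zeta_q\rangle=0$, and $\langle d_q,\zeta_l\rangle\ge0$ for $l\ge q$.*

*Proof.* Let $M\ge2$ and $\theta=\pi/(2M)$. For $0\le q\le M$ put

$$\zeta_{M+q}=z'+\varrho(z')(\cos\theta)^{q-M}\big(\cos(q\theta)g+\sin(q\theta)g'\big).$$

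For $q\ge1$, the link $d_{M+q}$ is a positive multiple of $-\sin(q\theta)g+\cos(q\theta)g'$. This gives (c1) and (c2) for the second half of the chain.

For the first half, put $z_q=z+\frac qM(z'-z)$ and $\alpha_q=\frac1M\langle z'-z,z_q\rangle$. The $\alpha_q$ are nonnegative and nondecreasing. Define

$$\zeta_q=z_q+\sigma_qg,\qquad\sigma_M=\varrho(z')(\cos\theta)^{-M},\qquad\sigma_{q-1}=\sigma_q+\alpha_q/\sigma_q.$$

Then $d_q=\frac1M(z'-z)-(\alpha_q/\sigma_q)g$ is orthogonal to $\zeta_q$. Every later point has $g$-coordinate at most $\sigma_q$, and its product with $\frac1M(z'-z)$ is at least $\alpha_q$. So (c1) and (c2) hold here too.

Finally, $\sigma_q\ge1$, so all links have norm $O(1/M)$. Hence $\|\zeta_0\|^2=S^2+\sum_q\|d_q\|^2\to S^2$, and $\sigma_0\to\varrho(z)$ as $M\to\infty$. □

## 3. Main results

**Algorithm 3.1.** *Let $r$ be an order and let $\{T_n\}$ be admissible, for instance of the form (5). Given $\hat u,x_0\in H$ and $\gamma_n\in[0,1]$, compute*

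$$y_n=\gamma_n\hat u+(1-\gamma_n)x_n,\qquad x_{n+1}=T_ny_n.\tag{9}$$

**Theorem 3.1.** *Let $r$ be tame and $\Omega\neq\emptyset$.*

(a) *If $\sum_n\gamma_n<\infty$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

(b) *If (g1) and (g2) hold, then $\{x_n\}$ converges strongly to $P_\Omega(\hat u)$.*

Write $p=P_\Omega(\hat u)$. By (t1), $\|x_{n+1}-p\|\le\max\{\|\hat u-p\|,\|x_n-p\|\}$. Hence $M:=\sup_n\|\hat u-x_n\|$ is finite, and

$$\|y_n-x_n\|\le M\gamma_n,\qquad\|x_{n+1}-v\|\le\|x_n-v\|+M\gamma_n\quad(v\in\Omega_{r(n)}).\tag{10}$$

Let $D$ be the intersection of $\Omega$ with the closed linear span of $p$ and the $x_n$. It is nonempty and separable. The proof of the theorem rests on the following lemma.

**Lemma 3.1.** *Let $r$ be tame and assume (g2). Let $n_k\to\infty$ and $x_{n_k}\rightharpoonup w$. Suppose that for all $j\ge1$ and $q\in D$,*

$$\max_{n_k\le t\le\tau^j(n_k)}\big|\,\|x_t-q\|-\|x_{n_k}-q\|\,\big|\to0\qquad(k\to\infty),\tag{11}$$

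*where $\tau^j$ is the $j$th iterate of $\tau$. Then $w\in\Omega$.*

*Proof.* Fix a free ultrafilter $\mathcal U$ on the indices $k$. Limits in $k$ are taken along $\mathcal U$, and statements about sequences are meant for $\mathcal U$-almost all $k$.

A *moment* is a sequence $t=(t_k)$ with $n_k\le t_k\le\tau^j(n_k)$ for some fixed $j$. Moments are linearly ordered. If $t$ is a moment, so are $t+1$ and $\tau_K(t)$, and the letter $r(t)$ is well defined. Let $z(t)$ be the weak limit of $x_{t_k}$.

A letter is *heavy* in $[s,t)$ if its number of occurrences in $[s_k,t_k)$ tends to infinity. We call $[s,t)$ a *$K$-interval* if all its heavy letters lie in $K$. Put $\Omega_K=\bigcap_{i\in K}\Omega_i$, with $\Omega_\emptyset=H$.

By (t1), (10), (11) and (g2), both $y_{t_k}-x_{t_k}$ and $x_{t_k+1}-y_{t_k}$ tend to $0$. Bounded subsets of a separable Hilbert space are weakly metrizable, so (t2) applies along a subsequence. Thus

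$$z(t+1)=z(t)\in\Omega_{r(t)}.\tag{12}$$

Fix $q\in D$. For every $K$-interval $[s,t)$,

$$\langle z(t)-z(s),v-q\rangle\ge0\qquad(v\in\Omega_K).\tag{13}$$

Indeed, the steps with letters outside $K$ are bounded in number and their lengths tend to $0$. So (10) and (g2) give $\lim\|x_{t_k}-v\|\le\lim\|x_{s_k}-v\|$. By (11), equality holds with $q$ in place of $v$. Squaring and subtracting gives (13).

Put $\Phi(t)=\|z(t)-q\|^2$, which is bounded. We prove two assertions by induction on $K$.

- (A) If $[s,t)$ is a $K$-interval, then $\Phi(s)\le\Phi(t)$.
- (B) If $t^0\le t^1\le\cdots$ are moments and every $[t^0,t^j)$ is a $K$-interval, then $z(t^j)$ converges strongly.

For $K=\emptyset$, (13) gives $z(s)=z(t)$, so both hold. Let $K\neq\emptyset$, and assume both for all proper subsets of $K$. For a moment $s$, write $s^{(j)}=\tau_K^j(s)$.

**Step 1: (A) holds if $t\le s^{(j)}$ for some $j$.** The last letter of a $K$-sweep is not heavy in it. Hence a $K$-interval inside one $K$-sweep is a $K'$-interval for a proper subset $K'$. Split $[s,t)$ at $s^{(1)},s^{(2)},\dots$ and apply the induction hypothesis.

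**Step 2: the use of tameness.** Suppose that every $[s,s^{(j)})$ is a $K$-interval, and that each letter of $K$ is heavy in infinitely many of the sweeps $[s^{(j)},s^{(j+1)})$. We claim that some $[s,s^{(j)})$ contains a $K$-complete interval whose length does not depend on $k$.

Assume not. Let $\ell_j(k)$ be the least length of a $K$-complete interval within the first $j$ $K$-sweeps from $s_k$. Then $\ell_j(k)$ is nonincreasing in $j$, and $\lim_k\ell_j(k)=\infty$ for each $j$. Let $\omega_k$ be the largest $j\le k$ with $\ell_j(k)\ge4j$. Then $\omega_k\to\infty$, and $\ell_j(k)\ge4\omega_k$ for each fixed $j$ and almost all $k$.

Cut each of these sweeps into four pieces, of which the first, third and fourth have length $\omega_k$. The second has length at least $\omega_k$. Two adjacent pieces either lie in one sweep and miss its last letter, or have total length $2\omega_k$. In both cases their union is not $K$-complete.

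Every piece has a heavy letter, which belongs to $K$. Every letter of $K$ is heavy in infinitely many pieces. So we can choose a heavy letter in each piece in such a way that every letter of $K$ is chosen infinitely often. For each $N$, the first $N$ pieces then satisfy (w1) and (w2) for almost all $k$. This contradicts tameness.

**Step 3: (B) holds if, with $s=t^0$, each $t^j$ is at most some $s^{(l)}$.** If one $l$ serves for all $j$, a tail of the sequence lies between the ends of one $K$-sweep, and the induction hypothesis applies. Otherwise the $t^j$ eventually pass each $s^{(l)}$, and every $[s,s^{(l)})$ is a $K$-interval. If some letter of $K$ is heavy in only finitely many of these sweeps, the induction hypothesis again applies to a tail.

In the remaining case, $\Phi(t^j)$ increases to a limit $\Phi_\infty$ by Step 1. Fix $j_0$ and apply Step 2 from some $s^{(l)}\ge t^{j_0}$. This gives a moment $t\ge t^{j_0}$ at which a $K$-complete interval of fixed length starts. By (12), $z(t)\in\Omega_K$. For large $j$ we have $t^j\ge t$. Then (13) with $v=z(t)$ and Step 1 give

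$$\|z(t^j)-z(t)\|^2\le\Phi(t^j)-\Phi(t)\le\Phi_\infty-\Phi(t^{j_0}).$$

Since $j_0$ is arbitrary, $\{z(t^j)\}$ is a Cauchy sequence.

**Step 4: passing infinitely many sweeps.** Suppose that every $[s,s^{(j)})$ is a $K$-interval. Apply Step 3 to a sequence consisting of the $s^{(j)}$ and, in each sweep, one moment for each letter of $K$. By (12) and Step 1,

$$v(s):=\lim_jz(s^{(j)})\in\Omega_K,\qquad\Phi(s)\le\|v(s)-q\|^2.\tag{14}$$

Now let $[s,t)$ be a $K$-interval with $t\ge s^{(j)}$ for all $j$. Apply (13) to $[s^{(j)},t)$ with $v=v(s)$, and let $j\to\infty$. We obtain $\langle z(t)-v(s),v(s)-q\rangle\ge0$. Therefore

$$\|z(t)-v(s)\|^2\le\Phi(t)-\|v(s)-q\|^2\le\Phi(t)-\Phi(s).\tag{15}$$

This completes the proof of (A).

For (B), suppose that no tail of $\{t^j\}$ is covered by Step 3. Then for each $j_0$, (15) holds with $s=t^{j_0}$ and $t=t^j$ for all large $j$. Since $\Phi(t^j)$ converges by (A), $\{z(t^j)\}$ is a Cauchy sequence. The induction is complete.

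Finally take $K=[m]$ and $s=(n_k)$. The point $v(s)$ in (14) belongs to $D$ and does not depend on $q$. Choosing $q=v(s)$ gives $\Phi(s)=0$. Thus $w=v(s)\in\Omega$. □

*Proof of Theorem 3.1.* (a) Condition (g2) holds, and by (10), $\|x_n-q\|$ converges for every $q\in\Omega$. So (11) holds for every sequence $n_k\to\infty$. Apply Lemma 3.1 and tool (ii).

(b) Let $q_1,q_2,\dots$ be dense in $D$, and put

$$\delta_n=\sum_{l\ge1}2^{-l}\big(\|x_n-q_l\|-\|x_{n+1}-q_l\|+M\gamma_n\big).$$

Each term is nonnegative by (10). Divide $\mathbb N$ into consecutive intervals $E_1,E_2,\dots$ with mass between $1$ and $2$. Since $\{x_n\}$ has diameter at most $2M$, telescoping gives $\sum_{n\in E_j}\delta_n\le4M$.

Fix $\varepsilon>0$ and let $B=\{n:\langle\hat u-p,x_n-p\rangle>\varepsilon\}$. We claim that the mass of $B\cap E_j$ tends to $0$.

Suppose instead that it exceeds some $c>0$ infinitely often. Fix $k$. By (g2), the mass of $[n,\tau^k(n))$ is less than $c/k$ for large $n$. Hence, in a suitable late set $B\cap E_j$, we can greedily choose $k\le b_0<\dots<b_k$ with $b_{l+1}\ge\tau^k(b_l)$. The intervals $[b_l,\tau^k(b_l))$, $l<k$, are disjoint and lie in $E_j$. On one of them, $\sum\delta_n\le4M/k$. Call its first point $n_k$.

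Together with (g2), this gives (11) for each $q_l$, and by density for all $q\in D$. By Lemma 3.1, a weak cluster point $w$ of $\{x_{n_k}\}$ lies in $\Omega$. But $\langle\hat u-p,w-p\rangle\ge\varepsilon$, which contradicts $p=P_\Omega(\hat u)$. This proves the claim.

Since $\varepsilon$ is arbitrary and $y_n-x_n\to0$,

$$\eta_j:=2\sum_{n\in E_j}\gamma_n\max\{\langle\hat u-p,y_n-p\rangle,0\}\to0.$$

Moreover,

$$\|x_{n+1}-p\|^2\le\|y_n-p\|^2\le(1-\gamma_n)\|x_n-p\|^2+2\gamma_n\langle\hat u-p,y_n-p\rangle .$$

Let $a_j$ be the value of $\|x_n-p\|^2$ at the first time of $E_j$. Then $a_{j+1}\le e^{-1}a_j+\eta_j$, so $a_j\to0$. Also $\|x_n-p\|^2\le a_j+\eta_j$ on $E_j$. Hence $x_n\to p$. □

Next, we show that every wild order fails.

**Theorem 3.2.** *Let $r$ be wild. There are $1$-ism operators $f_1,\dots,f_m$ on $\ell^2$ with $f_i(0)=0$, parameters $\lambda_n\ge1$ and a point $x_0$ such that Algorithm 3.1 with*

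$$T_n=(I+\lambda_nf_{r(n)})^{-1}$$

*and $\gamma_n\equiv0$ does not converge weakly. There is also such an example with an anchor and weights satisfying (g1) and (g2). If $r$ is strongly wild, both examples can be chosen with $\lambda_n\equiv1$.*

These steps have the form (5), with $A_i=I$, $\beta_i=1$ and $\phi_i(x,y)=\langle f_i(x),y-x\rangle$ on $\ell^2\times\ell^2$.

*Proof.* **Step 1: a fixed pattern.** Take $K$ and $(c_s)$ from Definition 1.1. A diagonal argument gives letters $i_s\in K$ such that, for every $N$, some block has $i_s$ absent from $U_s\cup U_{s+1}$ for all $s<N$. In particular $c_{s+1}\ne i_s$. Such blocks occur arbitrarily late, because we can take a block for a much larger $N$ and discard an initial part of $U_1$. The same applies to strongly wild blocks.

Apply Lemma 2.3, and choose $S$ with all $\|z^k_s\|\le S-1$. After passing to a subsequence of the paths, $\sum_k\|z^k_{N_k}-w_k\|$ is as small as we wish.

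**Step 2: chains.** Work in $H=E\oplus\ell^2$, which is isometric to $\ell^2$. In the second summand choose orthonormal vectors $g_0^1$ and $g_s^k$, for $k\ge1$ and $1\le s\le N_k$. Let $g_0^{k+1}$ be the unit vector in the direction of $w_k+\varrho(z^k_{N_k})g^k_{N_k}$.

Put $\hat u=S^2a/\|a\|^2$. Let $\bar\gamma_k=0$ for the first example and $\bar\gamma_k=1/(k+k_0)$ for the second, with $k_0$ large. Then

$$\sigma_k:=\frac{1-\bar\gamma_kS^2/\|a\|^2}{1-\bar\gamma_k}\in(0,1],\qquad\sigma_k\to1.$$

For each $(k,s)$ apply Lemma 2.4 with

$$z=z^k_{s-1},\qquad z'=z_s^k,\qquad g=g^k_{s-1},\qquad g'=g^k_s,$$

except that $z'=\sigma_ka$ when $s=1$. The hypotheses follow from (p1), (p2) and $c_s\ne i_{s-1}$. Arrange the chains in lexicographic order. They nearly join, as follows.

- For $2\le s<N_k$, chain $(k,s+1)$ starts as close as we wish to the end of chain $(k,s)$.
- The end of chain $(k,N_k)$ is within $2\|z^k_{N_k}-w_k\|$ of $Sg_0^{k+1}$. The next chain starts as close as we wish to this point.
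- Let $\xi=a+\varrho(a)g_1^k$, near which chain $(k,2)$ starts. The anchor map $x\mapsto\bar\gamma_k\hat u+(1-\bar\gamma_k)x$ sends
$$\xi^-=\xi-\frac{\bar\gamma_k}{1-\bar\gamma_k}(\hat u-\xi)=\sigma_ka+\frac{\varrho(a)}{1-\bar\gamma_k}g_1^k$$
to $\xi$. Since $\hat u-\xi\perp\xi$, we have $\|\xi^-\|^2=S^2+O(\bar\gamma_k^2)$. So $\xi^-$ is within $O(\bar\gamma_k^2)$ of the end of chain $(k,1)$.

Call the distance from the end of a chain to the start of the next a *jump*, where the anchor map is applied first if $s=1$. We can make the sum of all jumps less than $1/8$ and keep all chains in the ball of radius $S+1$.

**Step 3: a sign condition.** Let $d$ be a link of chain $(k,s)$, and let $\zeta$ be a point on the polygon of a later chain $(k',l)$. We claim that

$$\langle d,\zeta\rangle\ge0\tag{16}$$

in each of two cases:

- $c_s\notin\{i_{l-1},i_l\}$, where $i_0$ is omitted;
- $l=1$ and $\zeta$ is the first point of its chain.

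By (c1), $d$ is a nonnegative combination of $z_s^k-z^k_{s-1}$, $-g^k_{s-1}$ and $g^k_s$. Also $\zeta=z+h$, where $z\in[z^{k'}_{l-1},z_l^{k'}]$ and $h$ is a nonnegative combination of $g^{k'}_{l-1}$ and $g^{k'}_l$. By (p2) and the choice of the $g$'s,

$$\langle g^k_{s-1},\zeta\rangle=0,\qquad\langle g_s^k,\zeta\rangle\ge0,\qquad\langle z_s^k-z^k_{s-1},h\rangle\ge0.$$

Finally, $\langle z_s^k-z^k_{s-1},z\rangle\ge0$ by (p1) in the first case, and $z=0$ in the second. This proves (16).

**Step 4: the operators.** Number all links consecutively as $d_1,d_2,\dots$, and give the links of chain $(k,s)$ the letter $c_s$. Choose $\varepsilon_q>0$ with $2(S+1)\sum_q\varepsilon_q<1/8$.

For $k=1,2,\dots$ choose a block from Step 1 with $N>N_k$ large, and keep its first $N_k$ pieces. Leave a full sweep between successive blocks. To the links of chain $(k,s)$ assign successive disjoint intervals in the piece $U_s$ of block $k$, on each of which $r=c_s$. We call these intervals *bursts*.

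Let $\Lambda_q$ be the sum of the $\lambda_n$ in burst $q$, and let $B_q$ be $1$ plus the sum of all earlier $\lambda_n$. We require

$$\Lambda_q\ge B_q/\varepsilon_q^2.\tag{17}$$

For a wild order, let each burst be a single occurrence of $c_s$, which (w1) permits. Put $\lambda_n=B_q/\varepsilon_q^2$ there, and $\lambda_n=1$ elsewhere.

For a strongly wild order, put $\lambda_n\equiv1$. A burst starting at time $n\ge1$ can then satisfy (17) and end before time $4n/\varepsilon_q^2$. So all bursts of a chain fit into an interval $[t,Nt]$ when $N$ is large.

Put $\gamma_n=\bar\gamma_k$ at the first time of the piece $U_2$ of block $k$, and $\gamma_n=0$ elsewhere. A sweep contains at most one such time. Hence the second example satisfies (g1) and (g2).

Define

$$D_q=\{x:\langle d_q,x\rangle\ge0\},\qquad\kappa_q=\frac{\varepsilon_q}{B_q},\qquad f_i=\sum_{q\text{ has letter }i}\kappa_q(I-P_{D_q}).\tag{18}$$

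Since $\sum_q\kappa_q\le1$, each $f_i$ is $1$-ism. Clearly $f_i(0)=0$.

**Step 5: the iterates follow the chains.** Let $x_0$ be the first point of the first chain. We compare the iterates with a *model point* that starts at $x_0$ and moves as follows.

- At steps outside the bursts, it rests.
- In the burst of a link from $\zeta-d_q$ to $\zeta$, it is at $\zeta-\pi d_q$. Here $\pi$ starts at $1$ and is divided by $1+\lambda_n\kappa_q$ at each step. After the burst, it is moved to $\zeta$.
- After each piece, it jumps to the start of the next chain. The anchor map is applied first if the piece is $U_1$.

By (17), the move after burst $q$ has length at most $(S+1)/(\kappa_q\Lambda_q)\le(S+1)\varepsilon_q$.

Consider a step at time $n$ with letter $i$, in which the model goes from $\xi$ to $\xi'$. Then $\xi'\in D_q$ for every finished burst $q$ with letter $i$. Within one chain this follows from (c2). Otherwise it follows from (16): a letter occurring in $U_l$ differs from $i_{l-1}$ and $i_l$, and between blocks the model is at the first point of a chain $(k',1)$.

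If burst $q$ is in progress and $\xi'=\zeta-\pi d_q$, then $(I-P_{D_q})\xi'=-\pi d_q$ by (c2). So this term contributes exactly $\xi-\xi'$ to $\lambda_nf_i(\xi')$. In every case, nonexpansiveness of the resolvent gives

$$\|T_n\xi-\xi'\|\le\|\xi-\xi'-\lambda_nf_i(\xi')\|\le(S+1)\lambda_n\sum_{q\text{ not yet begun}}\kappa_q .$$

The sum of these errors over $n$ is at most $(S+1)\sum_q\kappa_qB_q=(S+1)\sum_q\varepsilon_q$.

All resolvents and anchor maps are nonexpansive. Hence the iterates stay within the sum of the errors, moves and jumps from the model. This sum is less than $1/4$.

The coordinate of the model along $a/\|a\|$ is $0$ at the start of each block. At the end of the first piece it is $\sigma_k\|a\|$, which tends to $\|a\|\ge1$. Thus $\langle x_n,a\rangle$ does not converge. □

**Corollary 3.1.** *For an order $r$, the following are equivalent.*

(a) *$r$ is tame.*

(b) *For every consistent problem (4), all steps (5) and all $x_0$, Algorithm 3.1 with $\gamma_n\equiv0$ converges weakly to a solution.*

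(c) *For all such data, all $\hat u$ and all weights satisfying (g1) and (g2), Algorithm 3.1 converges strongly to $P_\Omega(\hat u)$.*

(d) *Every sequence $x_{n+1}=V_{r(n)}x_n$ converges weakly, whenever $V_1,\dots,V_m$ are continuous directed operators on a Hilbert space with a common fixed point and each $I-V_i$ is demiclosed at $0$.*

*Proof.* By Lemma 2.2 and Theorems 3.1 and 3.2, only the failure of (d) for wild $r$ remains. Take the first example of Theorem 3.2.

Each model point has norm at least $S$. It equals $z+h$, with $\|z\|\le S-1$, $h\perp z$ and $h\in\mathrm{span}\{g_0^k,\dots,g^k_{N_k}\}$. These spans are orthogonal for indices differing by at least $2$. So the vectors $h/\|h\|$ tend weakly to $0$, while their products with the corresponding iterates are at least $3/4$. Hence $\{x_n\}$ has no strong cluster point, and its range is closed and discrete.

By (t1), the norm decreases strictly whenever the iterate moves. So if a point is treated twice with letter $i$, it is a zero of $f_i$, and the parameter is irrelevant there. Tietze's theorem therefore gives continuous functions $\ell_i:H\to[1,\infty)$ such that the operators

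$$V_ix=(I+\ell_i(x)f_i)^{-1}x$$

generate $\{x_n\}$. They are continuous and directed, with $\mathrm{Fix}(V_i)=f_i^{-1}(0)$. Demiclosedness follows as in Lemma 2.2. □

Definition 1.1 quantifies over an infinite sequence $(c_s)$. We now show that it cannot be replaced by a Borel condition. Orders carry the product topology.

**Theorem 3.3.** *Let $m\ge3$. None of the following sets is Borel.*

(a) *The tame orders on $m$ letters.*

(b) *The orders on $m$ letters for which every sequence $x_{n+1}=V_{r(n)}x_n$ converges weakly, for all firmly nonexpansive $V_1,\dots,V_m$ on $\ell^2$ with a common fixed point.*

(c) *The orders on $m+1$ letters with the same property for projections onto closed convex subsets of $\ell^2$ with a common point.*

*Proof.* Fix a bijection $e$ from the nonempty finite sequences of natural numbers onto $\{1,2,\dots\}$. Let $i^*$ denote a run of the letter $i$ which, if it starts at time $t$, fills $[t,t^3]$. Put

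$$X=1^*2^*3^*2^*,\qquad Y=1\,2^*\,3\,2^*.$$

For a sequence $\sigma$ of length $p$, with initial segments $\sigma|j$, put

$$W_\sigma=XY^{e(\sigma|1)}XY^{e(\sigma|2)}\cdots XY^{e(\sigma|p)}X.$$

Given a tree $\mathcal T$, go through all $\sigma$ in the order of $e(\sigma)$. For each, write the *separator* $12\cdots m$, followed by $W_\sigma$ if $\sigma\in\mathcal T$. This defines an order $r_{\mathcal T}$ that depends continuously on $\mathcal T$.

*If $\mathcal T$ has an infinite branch $\alpha$, then $r_{\mathcal T}$ is strongly wild.* As strings of symbols, the words $W_{\alpha|p}$ extend one another, and they occur arbitrarily late. Cut each starred run into $[t,t^2)$ and $[t^2,t^3]$, and attach each unstarred letter to the preceding piece. Unstarred letters lie between runs of $2$. So two adjacent pieces contain at most two distinct letters. Definition 1.1 holds with $K=\{1,2,3\}$ and with $c_s$ the letter of the run in piece $s$.

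*If $r_{\mathcal T}$ is wild, then $\mathcal T$ has an infinite branch.* Always $|K|\ge3$ in Definition 1.1, since otherwise $\{c_s,c_{s+1}\}=K$ for some $s$. A piece with three occurrences of a letter $i\ge4$ would contain a whole separator. Hence $K=\{1,2,3\}$.

Take a block with $N\ge m$. It contains no three consecutive letters $123$. So its inner pieces meet no separator and lie in one word $W_\sigma$, with $\sigma\in\mathcal T$. An inner piece contains no whole factor $X$ or $Y$, so it meets at most two factors. If it contains the letter $1$ three times, it meets the run $1^*$ of a factor $X$.

Choose $2\le s_0<s_1<\cdots$ with $c_{s_j}=1$, and with a letter $3$ of $(c_s)$ between any two of these indices. For $N>s_j$, the pieces $U_{s_0},U_{s_1},\dots,U_{s_j}$ meet the runs $1^*$ of $j+1$ different factors $X$. Let the one met by $U_{s_0}$ be followed by $Y^{e(\sigma|(d+1))}$. For $j\ge1$, the pieces from $U_{s_0}$ to $U_{s_j}$ then cover $Y^{e(\sigma|(d+j))}$. Therefore

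$$e(\sigma|(d+j))\le2s_j.$$

Although $\sigma$ and $d$ depend on $N$, this leaves only finitely many possibilities for $\sigma|(d+j)$, for each $j$. A diagonal argument gives an infinite branch of $\mathcal T$.

By Theorems 3.1 and 3.2, the preimage of each of the sets (a) and (b) under $\mathcal T\mapsto r_{\mathcal T}$ is the set of trees with no infinite branch. By tool (iv), neither set is Borel.

For (c), insert the letter $m+1$ after every letter of $r_{\mathcal T}$. If $r_{\mathcal T}$ is tame, Theorem 3.1 applies to the averaged operators $P_{C_{m+1}}P_{C_i}$. Successive iterates have differences tending to $0$, so the whole sequence converges weakly.

If $r_{\mathcal T}$ is strongly wild, take the operators (18) with $\lambda_n\equiv1$ and $\gamma_n\equiv0$. In $H\times\mathbb R$, let $C_{m+1}=H\times\{0\}$, and let $C_i$ be the epigraph of the continuous convex function

$$\chi_i(x)=\Big(\sum_{q\text{ has letter }i}\kappa_q\,\mathrm{dist}(x,D_q)^2\Big)^{1/2}.$$

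The first component of $P_{C_i}(x,0)$ minimizes $\|\cdot-x\|^2+\chi_i^2$, and $\nabla(\chi_i^2/2)=f_i$. Thus $P_{C_{m+1}}P_{C_i}(x,0)=((I+f_i)^{-1}x,0)$, and weak convergence fails. Tool (iv) applies again. □

Although no Borel test covers all orders, tameness is often easy to check.

**Corollary 3.2.** *An order is tame in each of the following cases.*

(a) *All letters, with at most two exceptions, occur a bounded number of times per sweep.*

(b) *$m=3$, and runs of equal letters have bounded length.*

*Proof.* Suppose that the order is wild, so that $|K|\ge3$.

(a) Each piece omits a letter and so lies within a sweep. By (w1), every letter of $K$ occurs an unbounded number of times per sweep. This is a contradiction.

(b) For large $N$, each piece contains at least two distinct letters. By (w2), all pieces contain the same two letters and no other. This is impossible, because $(c_s)$ contains all three. □

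Repeated projections can be deleted, so (b) contains the three-set theorem of [12]. We finish by applying (a) to problem (2).

**Algorithm 3.2.** *Let $f_1,f_2$ be $\mu_1$-ism and $\mu_2$-ism, respectively. Let $0<\alpha_i<2\mu_i$, $\beta>0$, $\beta\|A\|^2\le1$ and $\inf_n\lambda_n>0$. Run (9), where for $r(n)=1,2,3,4$ the operator $T_n$ is, respectively,*

$$P_C(I-\alpha_1f_1)P_C,\qquad I-\beta A^*\big(I-P_Q(I-\alpha_2f_2)P_Q\big)A,\qquad J^\psi_{\lambda_n},\qquad I-\beta A^*(I-J^\varphi_{\lambda_n})A .$$

**Corollary 3.3.** *Suppose that the solution set $\Omega$ of (2) is nonempty, that (g1) and (g2) hold, and that the number of resolvent steps per sweep is bounded. Then Algorithm 3.2 converges strongly to $P_\Omega(\hat u)$, however the two explicit steps are repeated and interleaved.*

*Proof.* Combine Lemma 2.2, Corollary 3.2(a) and Theorem 3.1(b). □

Method (3) itself is Algorithm 3.1 for a periodic order of three averaged operators, with one anchor weight per period.

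## 4. Conclusion

For consistent split equilibrium problems and variational inequalities with resolvent parameters bounded away from zero, an order guarantees convergence exactly when it is tame. The same criterion governs weak convergence of the plain iteration, strong convergence of the anchored iteration under (g1) and (g2), and products of fixed continuous directed operators with the demiclosedness property.

For constant resolvent parameters, tame orders converge, strongly wild orders can fail, and no Borel criterion exists when $m\ge3$. In that case we have not classified the orders that are wild but not strongly wild.
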